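\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
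\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A semi-index theorem for correlated bandits\\ and the complexity of the learning premium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian bandits with $K$ correlated arms, random contexts, Gaussian side observations and nonlinear rewards. The horizon is assumed to exceed the leverage of the features, typically their dimension, by a logarithmic factor. For every prior and context distribution, we prove that a semi-index policy is within $\eps$ per round of Bayes-optimal. The policy takes a softmax of the posterior mean reward plus a premium linear in the information matrix of each arm, and is revised only $O(K/\eps)$ times. For Gaussian priors, one fourth moment $\kappa$ of the features governs the premium. An $\eps$-optimal policy can be computed in time $e^{O(1+\kappa)}$ times a polynomial, and under Gap-ETH this exponent is sharp. Bounded kurtosis therefore gives a polynomial-time approximation scheme in any dimension. For isotropic features, the price of information can always be fixed before seeing any data if and only if $\kappa$ is small compared with the dimension. In that case we derive a formula for it.
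\end{abstract}

\section{Introduction}

For a discounted bandit with independent arms, Gittins and Jones \cite{GJ} showed how to play optimally: add a learning premium to each posterior mean and choose the largest sum. The theorem fails when arms are correlated, reveal information about one another, or come with contexts. One is then left with a dynamic program whose state is the whole posterior.

Cohen and Treetanthiploet \cite{CT} proposed a substitute, Asymptotic Randomised Control (ARC). They regularise the problem by an entropy and expand its value to second order. The result is a \emph{semi-index}, whose premium rewards the reduction of uncertainty that an arm brings. Their error bounds hold for a fixed discount factor and a vanishing posterior variance, so the posterior barely changes over the effective horizon. This leaves three questions about horizons long enough for substantial learning. Is a semi-index still the right form of policy? Can its premium be computed? What is the premium?

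We answer these questions for Gaussian observations, with errors that do not grow with the dimension. First, the ARC form is right for every prior and context distribution, and its premium needs to be revised only a bounded number of times. Second, for Gaussian priors, the cost of finding a near-optimal premium is exponential in a kurtosis $\kappa$ of the features and polynomial in the dimension. We give an algorithm and a matching conditional lower bound. Third, the same $\kappa$ decides whether the price of information has to react to the data. When it does not, the price solves a deterministic forward--backward system, and freezing the coefficients of that system recovers the formula of \cite{CT}.

The paper is organised as follows. Section~\ref{sec:approach} describes the model, the main results and the algorithm. Section~\ref{sec:compare} compares them with earlier work. Section~\ref{sec:proofs} proves the main results, with the technical lemmas proved in the appendix.

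\paragraph{Notation:} We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. The probability simplex is $\Delta^K$, and $G$ is an independent standard normal vector of the appropriate dimension. The Shannon entropy is $\cH(u)=-\sum_i u_i\log u_i$. For $\lambda>0$ we follow \cite{CT} in setting
\[
S^\lambda(a):=\lambda\log\sum_i e^{a_i/\lambda}=\max_{u\in\Delta^K}\{\ip ua+\lambda\cH(u)\},\qquad \nu^\lambda:=\nabla S^\lambda,\qquad \eta^\lambda:=\lambda\nabla^2S^\lambda .
\]
The maximum is attained at $\nu^\lambda(a)$. Generic constants $C$ never depend on the dimension, the horizon, the discount factor or the context distribution.

\section{The semi-index approach}\label{sec:approach}

\subsection{Bandit structures}

There are $K\ge2$ arms and an unknown parameter $\theta\in\R^p$ with a known prior. Contexts $\xi_1,\xi_2,\dots$ are independent of each other and of $\theta$, with a known law $\mu$ on a standard Borel space. After seeing $\xi_t$, the agent chooses an arm $A_t$, earns the mean reward $r_{A_t}(\xi_t,\theta)$, and observes
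\[
Y_t\sim N\big(c_{A_t}(\xi_t)^\top\theta,\,I_k\big),\qquad c_i(\xi)\in\R^{p\times k}.
\]
The \emph{information matrix} of arm $i$ is $J_i:=c_ic_i^\top$.

A \emph{rule} is a measurable map $u$ from contexts to $\Delta^K$. Its mean information and mean reward are
\[
\cJ(u):=\int\sum_i u_iJ_i\dmu,\qquad R(u,\theta):=\int\ip{u(\xi)}{r(\xi,\theta)}\dmu .
\]
A \emph{policy} $\pi$ selects a rule $\pi_t$ from the history before round $t$, possibly with auxiliary randomness, and draws $A_t\sim\pi_t(\xi_t)$. For a horizon $T$ and a discount factor $\beta\in(0,1]$, set
\[
V^\pi:=\frac1T\sum_{t=1}^T\beta^{t-1}\E R(\pi_t,\theta),\qquad V:=\sup_\pi V^\pi .
\]
An infinite discounted horizon reduces to this by truncation at $T\approx(1-\beta)^{-1}\log(1/\eps)$.

\begin{Assumption}\label{H1}
We have $\E\max_i r_i(\xi,\theta)^2\le1$. The matrix $\bar J:=\sum_i\int J_i\dmu$ is invertible, and $J_i(\xi)\preceq\ell\bar J$ for all $i,\xi$ and some $\ell\ge1$.
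\end{Assumption}

The first condition fixes the unit of reward. We call $\ell$ the \emph{leverage}. It is of order $p$ for isotropic features of constant length. Our first theorem needs only (H.\ref{H1}). The others also use the following structure, with a constant $\Gamma\ge1$.

\begin{Assumption}\label{H2}
The prior is $N(m,d)$ with $d\succ0$. There are features $X(\xi)\in\R^{p\times k}$ with $\Tr(X^\top dX)\le1$, and a number $h>0$, such that, with $\Sigma:=\int XX^\top\dmu$:
\begin{enumerate}[(i)]
\item $c_i=XP_i^{1/2}$ with $0\preceq P_i(\xi)\preceq hI_k$, and $\bar J\succeq h\Sigma/\Gamma$;
\item $r_i(\xi,\theta)=g_i(\xi,X^\top\theta)$, where $g_i(\xi,\cdot)$ is $C^2$ with first and second derivatives bounded by $\Gamma$.
\end{enumerate}
\end{Assumption}

We write $n:=Th$ for the total signal-to-noise ratio.

\begin{Example}[Fixed arms]
With a single context we can take $\ell=1$. This is the Gaussian model of \cite{CT}, which includes linear bandits, semi-bandits and bandits with an informative arm.
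\end{Example}

\begin{Example}[Linear contextual bandit]
Let the columns of $X$ be the feature vectors of the $K$ arms, with any joint law. Take $g_i(\xi,z)=z_i$ and $P_i=he_ie_i^\top$, where $1/h$ is the noise variance. Then $\bar J=h\Sigma$. Other choices of $P_i$ give side observations, and other choices of $g_i$ give costs and nonlinear rewards.
\end{Example}

\subsection{Learning premia and prices of information}

\begin{Definition}
Divide the horizon into $L$ batches of length $N:=\lfloor T/L\rfloor$, adding the remaining rounds to the last batch. An \emph{ARC policy} with temperature $\lambda$ uses, throughout each batch, a rule
\begin{equation}\label{eq:arc}
\xi\mapsto\nu^\lambda(\alpha(\xi)),\qquad \alpha_i(\xi)=f_i(\xi)+\ip{\Lambda}{J_i(\xi)} .
\end{equation}
Here $f_i(\xi)$ is the posterior mean of $r_i(\xi,\theta)$ at the start of the batch. The \emph{price} $\Lambda$ is a symmetric matrix chosen at that time, from past data and auxiliary randomness.
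\end{Definition}

The same price serves every arm and every context. Under (H.\ref{H2}), the number of essentially different prices is controlled by the \emph{kurtosis}
\begin{equation}\label{eq:kappa}
\kappa:=n^2\,\E\big|X^\top(d^{-1}+n\Sigma)^{-1}X'\big|^4,
\end{equation}
where $X'$ is an independent copy of $X$.

\begin{Remark}\label{rem:kappa}
We always have $\kappa\le\min(n,p)$, and one-hot features can give $\kappa$ of order $p$. On the other hand,
\begin{equation}\label{eq:L4}
\E|X^\top v|^4\le B\,(\E|X^\top v|^2)^2\quad\text{for all }v\in\R^p\qquad\Longrightarrow\qquad\kappa\le B^2,
\end{equation}
whatever the prior and the noise level; see Lemma~\ref{lem:kappa}. The condition in \eqref{eq:L4} allows dependent coordinates. It holds with a dimension-free $B$ for log-concave features, and for polynomials of bounded degree in independent signs.
\end{Remark}

\subsection{From a regularised bandit to a deterministic control problem}

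Let $V^{\lambda,\pi}$ and $V^\lambda$ be the values obtained by adding $\lambda\cH(\pi_t(\xi_t))$ to each reward. Then $V\le V^\lambda\le V+\lambda\log K$.

Under (H.\ref{H2}), the posterior after $t$ rounds is $N(M_t,D_t)$ with $D_t^{-1}=d^{-1}+\sum_{s\le t}J_{A_s}(\xi_s)$. The posterior mean reward is $f_i(\xi,X^\top M_t,X^\top D_tX)$, where
\[
f_i(\xi,z,W):=\E\,g_i(\xi,z+W^{1/2}G).
\]
For $0\preceq D\preceq d$ and fixed $\xi$, let $\E_D$ denote expectation over $Z\sim N(X^\top m,X^\top(d-D)X)$. This would be the law of $X^\top M_t$ after a non-adaptive experiment with posterior covariance $D$. Inside $\E_D$, the function $f$ and its $z$-gradient $\nabla f$ are evaluated at $(\xi,Z,X^\top DX)$. Define
\[
\sS(\xi,D,b):=\E_D\,S^\lambda(f+b),\qquad \sH(\xi,D,u):=\inf_{b\in\R^K}\{\sS(\xi,D,b)-\ip ub\}.
\]
In the language of \cite{CT}, $\sS$ is a smooth max approximator and $\sH$ is its entropy. For a rule $u$, put $\cR(D,u):=\int\sH(\xi,D,u(\xi))\dmu$. The deterministic problem is
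\begin{equation}\label{eq:fluid}
\bar V^\lambda:=\sup_{u_1,\dots,u_T}\frac1T\sum_{t=1}^T\beta^{t-1}\cR(\bar D_{t-1},u_t),\qquad \bar D_t^{-1}=d^{-1}+\sum_{s\le t}\cJ(u_s).
\end{equation}
To compare it with the bandit, we assume that no direction can be learnt in a negligible part of the horizon.

\begin{Assumption}\label{H3}
$n\Sigma\preceq\Gamma d^{-1}$.
\end{Assumption}

\subsection{Description of the main results}

\begin{Theorem}[Semi-index theorem]\label{thm:index}
Suppose that (H.\ref{H1}) holds and $T\ge72K^2L^3\ell\log(2pL)$. For every $\lambda>0$ there is an ARC policy $\varphi$, with $L$ batches and positive semidefinite prices, such that
\[
V-V^\varphi\le\frac{10K}{L}+\lambda\log K .
\]
\end{Theorem}

The prior is arbitrary, and the rewards need only be measurable. The order $1/L$ cannot be improved in general, because the first batch is played without data.

For the next result, the input lists $\mu$ as $s$ weighted points. Real arithmetic, random draws and evaluations of $\nu^\lambda$ and $f_i$ have unit cost, and matrix decompositions have polynomial cost. The lower bound assumes the randomised Gap Exponential Time Hypothesis (Gap-ETH), which is recalled in Section~\ref{sec:hard}.

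\begin{Theorem}[Complexity of the learning premium]\label{thm:complexity}
\leavevmode
\begin{enumerate}[(i)]
\item For every $\eps>0$ there is $C=C(\eps,K,k,\Gamma)$ with the following property. If (H.\ref{H1}) and (H.\ref{H2}) hold and $T\ge C\ell\log(2p)$, then the algorithm of Section~\ref{sec:alg} has value at least $V-\eps$. It uses at most $C$ batches and $e^{C(1+\kappa)}\operatorname{poly}(p,s,T)$ operations. The degree of the polynomial is an absolute constant.
\item Under Gap-ETH there are $\eps,c,\Gamma>0$ such that no randomised policy attains $V-\eps$ on all these instances in time $e^{c\kappa}\operatorname{poly}(p,s,T)$, even when $K=k=2$.
\end{enumerate}
\end{Theorem}

By \eqref{eq:L4}, part (i) is a polynomial-time approximation scheme for features of bounded kurtosis. It places no restriction on the shape of the prior spectrum, and it covers small and large $p$ alike.

\begin{Theorem}[The premium in advance]\label{thm:offline}
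Fix $K,k,\Gamma$ and $\lambda>0$, and suppose that (H.\ref{H1})--(H.\ref{H3}) hold. Problem \eqref{eq:fluid} has a maximiser. Every maximiser satisfies, $\mu$-almost everywhere,
\begin{equation}\label{eq:price}
\left.
\begin{aligned}
u_t&=\E_{\bar D_{t-1}}\nu^\lambda(f+b_t),\qquad b_{t,i}=\ip{\Lambda_t}{J_i},\qquad
\Lambda_t=\sum_{s=t+1}^T\beta^{s-t}\bar D_{s-1}H_s\bar D_{s-1},\\
H_s&=\frac1{2\lambda}\int X\,\E_{\bar D_{s-1}}\Big[\sum_{i,j}\eta^\lambda_{ij}(f+b_s)\nabla f_i\nabla f_j^\top\Big]X^\top\dmu .
\end{aligned}
\right\}
\end{equation}
Let $\varphi$ be the ARC policy with batches of length one and these deterministic prices. Then, uniformly over instances as $\ell/T\to0$ and $(1+\kappa)/n\to0$,
\[
V^{\lambda,\varphi}=\bar V^\lambda+o(1),\qquad V^\lambda=\bar V^\lambda+o(1),\qquad V-V^\varphi\le\lambda\log K+o(1).
\]
\end{Theorem}

\begin{Remark}
In \eqref{eq:price}, freeze the posterior at $(m,d)$, drop $b_s$ from $H_s$, and let $T\to\infty$. The premium becomes $\beta(1-\beta)^{-1}\ip{H}{dJ_id}$. To first order, $dJ_id$ is the covariance of the change in the posterior mean, so this is the premium of \cite[Lemma A.4]{CT}. The optimal premium uses the same curvature term, summed along the path that learning will take.
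\end{Remark}

\begin{Theorem}[Necessity of feedback]\label{thm:converse}
For every $\delta>0$ there are $\eps,C>0$ with the following property. Let $x$ be any random unit vector in $\R^p$ with $\E xx^\top=I/p$ and $p\,\E\ip x{x'}^4\ge\delta$, and let $T\ge Cp\log(2p)$. Then there is a four-armed bandit with $X=x$, $d=I$ and $n=2p$, satisfying (H.\ref{H1})--(H.\ref{H3}) with $\ell=p$ and $\Gamma=2$, in which every ARC policy with deterministic prices has value at most $V-\eps$.
\end{Theorem}

For these features, $\kappa/n$ is a constant multiple of $p\,\E\ip x{x'}^4$, which is at least $1/p$. So deterministic prices are asymptotically optimal for all bandits built on $x$ if and only if $p\,\E\ip x{x'}^4\to0$.

\subsection{Summary of the algorithm}\label{sec:alg}

The parameters are chosen in Section~\ref{sec:algproof}.
\begin{enumerate}
\item Change coordinates so that $d^{-1}+n\Sigma=I$.
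\item Find the leading singular vectors of the linear map $A\mapsto X^\top AX$. Form a finite grid $\cL$ in their span (Lemma~\ref{lem:net}).
\item Play uniformly during the first batch.
\item Before each later batch, update the posterior. For each $A\in\cL$, estimate the value of the price $A/h$ by simulating the remaining batches. Play \eqref{eq:arc} with the best price.
\end{enumerate}

\section{Comparison with other approaches to bandit problems}\label{sec:compare}

\subsection{General approaches}

\begin{itemize}
\item \textbf{One-step premia.} The knowledge gradient \cite{RPF} and the original ARC rule \cite{CT} value an observation at the current posterior. Formula \eqref{eq:price} also accounts for what will be learnt later.

\item \textbf{Regret bounds.} Information-directed sampling \cite{RV,KLK} handles asymmetric information and has regret bounds of the right order in $T$. Exact constants are known for a fixed instance as $T\to\infty$ \cite{LS,HLS,TPRL}, and for a fixed prior in the classical model \cite{Lai}. These results do not identify the optimal value when learning occupies a fixed fraction of the horizon.

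\item \textbf{Diffusion limits.} That regime has been studied in fixed dimension \cite{KW,Adu}, where it leads to a Bellman equation on the posterior. Che and Namkoong \cite{CN} plan in a batched Gaussian model like the one in Section~\ref{sec:batch}. For general controlled diffusions, the known error of $L$ piecewise-constant controls is $O(L^{-1/4})$ \cite{JPR}. Theorem~\ref{thm:index} uses the structure of learning to obtain $10K/L$ in every dimension.

\item \textbf{High-dimensional limits.} The closest result we know to Theorem~\ref{thm:offline} is due to Singhvi, Zou and Bhattacharjee \cite{SZB}. They find the exact Bayes regret for independent isotropic Gaussian arms with $T$ proportional to $p$. In their model no policy changes the limiting posterior variance, so greedy play is optimal. Our horizons are longer than theirs, our feature laws are general, and the policy controls what is learnt.
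\end{itemize}

\subsection{Origins of the methods}

The proof of Theorem~\ref{thm:index} feeds a sequential policy from stored data, as is done for finitely many arms with delayed feedback in \cite{JGS}. Contexts need not repeat, so we store a single Gaussian sufficient statistic and split it, using the operation known as data fission \cite{LDWR}. The algorithm combines subspace enumeration \cite{ABS} with sparse sampling \cite{KMN}. Lemma~\ref{lem:gauss} is related to the Gaussian behaviour of typical projections \cite{DF}. The function $\sH$ is a generalised entropy of choice \cite{GS}. The hardness proof exploits the non-concavity of the value of information \cite{RS}.

\subsection{Scope of the results}

Our errors are additive per round. They determine the leading term of the Bayes regret when it is of order $T$, and say little when it is much smaller. The constants in Theorem~\ref{thm:complexity} are large, and we give no rate in Theorem~\ref{thm:offline}. We do not treat non-Gaussian observations or a drifting parameter.

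\section{Proof of the main results}\label{sec:proofs}

\subsection{Analysis of the batched problem}\label{sec:batch}

Call $y$ a \emph{signal of precision $B$} if $y\sim N(B\theta,B)$ given $\theta$. An observation $Y$ from arm $i$ gives the signal $c_iY$, of precision $J_i$. Adding conditionally independent signals adds their precisions. The next lemma reverses this operation.

\begin{Lemma}\label{lem:split}
Let $y$ be a signal of precision $B$, and let $cc^\top\preceq B$. From $y$ and independent noise, without knowing $\theta$, one can construct $Y\sim N(c^\top\theta,I)$ such that $y-cY$ is a signal of precision $B-cc^\top$ and is independent of $Y$ given $\theta$.
\end{Lemma}

For any policy, define the matrix martingale $\Delta_t:=\sum_{s\le t}\big(J_{A_s}(\xi_s)-\cJ(\pi_s)\big)$.

\begin{Lemma}\label{lem:freedman}
Suppose that (H.\ref{H1}) holds. Fix a starting round $t_0$, a length $t_1$, and $0<a\le t_1$. With probability at least $1-2p\exp(-a^2/(3\ell t_1))$,
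\[
-a\bar J\preceq\Delta_{t_0+t}-\Delta_{t_0}\preceq a\bar J\qquad\text{for all }t\le t_1 .
\]
\end{Lemma}

Fix $\tau\in[1-1/L,1]$, and let $w_j:=T^{-1}\sum_{t=(j-1)N+1}^{jN}\beta^{t-1}$. The \emph{ideal problem} has $L$ stages. At stage $j$ the agent chooses a rule $u$, earns $w_jR(u,\theta)$, and then receives one signal of precision $\tau N\cJ(u)$. Let $u^\circ$ be the uniform rule, so that $\cJ(u^\circ)=\bar J/K$. Every rule satisfies $\cJ(u)\preceq\bar J$.

By (H.\ref{H1}), $\sup_u|R(u,\theta)|$ has second moment at most one. Hence altering a strategy on an event of probability $q$ changes its value by at most $2\sqrt q$.

\begin{Proposition}\label{prop:store}
Under the hypotheses of Theorem~\ref{thm:index}, let $L>3K$. For every policy $\pi$ there is a strategy in the ideal problem which begins with $u^\circ$ and has value at least $V^\pi-(6K+3)/L$.
\end{Proposition}

\begin{proof}
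Play $u^\circ$ for $3K$ stages. Add the signals to form a \emph{store} $y$, of precision $B=3\tau N\bar J$. Then, for $j=1,\dots,L-3K$, do the following.
\begin{enumerate}[(a)]
\item Simulate the $j$-th batch of $\pi$. Draw virtual contexts from $\mu$, and withdraw each required observation from the store by Lemma~\ref{lem:split}.
\item At stage $3K+j$, play the average of the $N$ rules $\pi_t$ just simulated. Add the resulting signal to the store.
\end{enumerate}
If a withdrawal is ever impossible, play $u^\circ$ from then on.

Every precision withdrawn or deposited is a function of the virtual history. By induction and Lemma~\ref{lem:split}, the store therefore has law $N(B\theta,B)$ given $\theta$ and the virtual history, where $B$ is its current precision. So, up to the first impossible withdrawal, the virtual run has the same joint law with $\theta$ as a real run of $\pi$. For the analysis, complete it with fresh observations.

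After the withdrawal at a virtual round $t$ of batch $j$, the precision of the store would be
\[
3\tau N\bar J-(1-\tau)\!\!\sum_{s\le(j-1)N}\!\!\cJ(\pi_s)-\!\!\sum_{(j-1)N<s\le t}\!\!\cJ(\pi_s)-\Delta_t\ \succeq\ (3\tau-2)N\bar J-\Delta_t\ \succeq\ \tfrac12N\bar J-\Delta_t ,
\]
since $L\ge6$. Apply Lemma~\ref{lem:freedman} with $t_1=T$ and $a=N/2\ge T/(4L)$. All withdrawals are possible, except on an event of probability at most $L^{-2}$. This event costs at most $2/L$.

The reward $R(u,\theta)$ is linear in $u$. Outside the exceptional event, the strategy therefore collects $R(\pi_t,\theta)$ with weight $w_{j+3K}/N\le\beta^{t-1}/T$ for each simulated round $t$ of batch $j$. The total weight lost, including the rounds never simulated, is at most $(3KN+L)/T\le(3K+1)/L$. Finally, the first $3K$ stages have expected reward at least $-3K/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
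All values lie in $[-1,1]$, so we may assume $L>3K$. Take $\tau=1-1/L$ and fix a strategy in the ideal problem. We imitate it by an ARC policy.

Suppose that the strategy requests the rule $u$ at stage $j$. Let $f$ be the posterior mean reward given all real data so far. Put
\[
u':=\tau u+(1-\tau)u^\circ,\qquad B:=\tau\cJ(u)+\frac{\bar J}{2KL},
\]
and write $\ip\Lambda J$ for the vector $(\ip\Lambda{J_i})_i$. Since $S^\lambda(a)\ge\ip{u'}a$,
\begin{equation}\label{eq:dual}
\Phi(\Lambda):=\int S^\lambda\big(f+\ip\Lambda J\big)\dmu-\ip\Lambda B\ \ge\ \int\ip{u'}f\dmu+\frac{\ip\Lambda{\bar J}}{2KL}.
\end{equation}
Thus the convex function $\Phi$ attains its minimum over $\Lambda\succeq0$. Take the minimiser of least norm, and use the ARC rule $v:=\nu^\lambda(f+\ip\Lambda J)$ in batch $j$. The first-order conditions are
\[
\cJ(v)\succeq B,\qquad\ip\Lambda{\cJ(v)-B}=0 .
\]
The second gives $\Phi(\Lambda)=\int(\ip vf+\lambda\cH(v))\dmu$. Both $u$ and $v$ are determined by the real past and auxiliary noise, so \eqref{eq:dual} implies
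\begin{equation}\label{eq:reward}
\E R(v,\theta)\ge\E R(u',\theta)-\lambda\log K\ge\E R(u,\theta)-2/L-\lambda\log K .
\end{equation}

Given $\theta$, the past, and the contexts and actions of the batch, its first $N$ observations pool into a signal of precision $\hat B=\sum_tJ_{A_t}(\xi_t)$. Apply Lemma~\ref{lem:freedman} with $t_1=N$ and $a=N/(2KL)$. Except with probability $L^{-4}$ or less when $T\ge96K^2L^3\ell\log(2pL)$, and except with probability $L^{-3}/4$ under our hypothesis,
\[
\hat B\succeq N\cJ(v)-a\bar J\succeq\tau N\cJ(u).
\]
On this event, Lemma~\ref{lem:split} extracts a signal of precision $\tau N\cJ(u)$, which we pass to the ideal strategy. Otherwise we pass it zero.

The imitation is thus exact outside an event of probability $L^{-2}/4$, which costs at most $1/L$. The remaining $T-LN$ rounds cost at most $1/L$. With \eqref{eq:reward}, the total loss against the ideal strategy is at most $4/L+\lambda\log K$.

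Apply this to the strategy of Proposition~\ref{prop:store}, for a policy $\pi$ with $V^\pi\ge V-1/L$. The result follows because $6K+8\le10K$.
\end{proof}

\subsection{Analysis of the algorithm}\label{sec:algproof}

In this subsection and the next, we assume (H.\ref{H1}) and (H.\ref{H2}), and choose coordinates in which $d^{-1}+n\Sigma=I$. Then $d\succeq I$, and
\begin{equation}\label{eq:facts}
|X|\le1,\quad\Sigma\preceq I/n,\quad\Tr\Sigma\le1,\quad\Tr J_i\le h,\quad\|J_i\|\le K\ell/T,\quad\kappa=n^2\E|X^\top X'|^4 .
\end{equation}
Give the symmetric matrices the inner product $\ip AB_n:=\ip AB/n$ and the corresponding norm $|\cdot|_n$. Since $|J_i|^2\le\|J_i\|\Tr J_i$, Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\max_{t\le T}|\Delta_t|_n^2\le4K\ell/T .
\end{equation}
Define $\cA u:=T\cJ(u)$ for $u\in L^2(\mu;\R^K)$. Its adjoint is
\[
(\cA^*A)_i=\ip{A/h}{J_i}=\ip{X^\top AX}{P_i/h},
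\]
which is the premium of the price $A/h$. Pointwise, $|\cA^*A|\le\sqrt{kK}\,|X^\top AX|$.

\begin{Lemma}\label{lem:net}
We have $\|X^\top AX\|_{L^2(\mu)}\le|A|_n$, and hence $\|\cA\|\le\sqrt{kK}$. For $\rho,\gamma>0$, the ball $\{|A|_n\le\rho\}$ contains a set $\cL$ of at most $e^{C(\rho,\gamma)\kappa}$ matrices such that
\[
\min_{A'\in\cL}\|X^\top(A-A')X\|_{L^2(\mu)}\le\gamma\qquad\text{whenever }|A|_n\le\rho .
\]
This set can be listed in $|\cL|\operatorname{poly}(p,s)$ operations.
\end{Lemma}

\begin{Lemma}\label{lem:match}
Let $\Psi(\xi,\cdot)$ be convex and differentiable with gradient in $\Delta^K$, and let $\Psi(\cdot,0)$ be integrable. For every rule $u$ and every $\rho>0$, there is $A$ with $|A|_n\le\rho$ such that the rule $v:=\nabla\Psi(\xi,\cA^*A)$ satisfies
\[
\ip A{\cA(v-u)}_n=-\rho\,|\cA(v-u)|_n .
\]
\end{Lemma}

Consider the ideal problem with $\tau=1$. Replace each $w_j$ by $\max(w_j,L^{-2})$, which changes every value by at most $1/L$. For a posterior $N(x,Q^{-1})$ with mean reward $f$, define $U_{L+1}:=0$ and
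\begin{align}
\cU_j(x,Q,B)&:=\E\,U_{j+1}\Big(x+\big(Q^{-1}-(Q+B)^{-1}\big)^{1/2}G,\ Q+B\Big),\notag\\
U_j(x,Q)&:=\sup_u\Big\{w_j\int\ip uf\dmu+\cU_j\big(x,Q,N\cJ(u)\big)\Big\}.\label{eq:bellman}
\end{align}
This is the Bellman recursion of the ideal problem. Put $c_L:=1/(4K\Gamma L)$.

\begin{Lemma}\label{lem:holder}
There is $C_L=C(L,K,\Gamma)$ such that, for $B,B'\succeq0$,
\begin{align*}
|U_j(x,Q)-U_j(x',Q')|&\le C_L\big(|\Sigma^{1/2}(x-x')|+|Q-Q'|_n^{1/2}\big)&&\text{if }Q,Q'\succeq c_LI,\\
|\cU_j(x,Q,B)-\cU_j(x,Q,B')|&\le C_L|B-B'|_n^{1/2}&&\text{if }Q+B,\ Q+B'\succeq c_LI .
\end{align*}
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(i)]
Take $L$ to be a large multiple of $K/\eps$, and put $\sigma:=L^{-3}$.

\emph{Step 1: a short list of prices suffices.} Fix a state with $Q\succeq c_LI$ and a rule $u$. Write
\[
F(v):=\int\big(\ip vf+\lambda\cH(v)\big)\dmu,\qquad v_A:=\nu^\lambda(f+\cA^*A).
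\]
The rule $v_A$ maximises $F(v)+\ip A{\cA v}_n$. By Lemma~\ref{lem:match}, some $A$ with $|A|_n\le\rho$ therefore satisfies
\[
F(v_A)\ge F(u)+\rho|\cA(v_A-u)|_n .
\]
Choose $A'\in\cL$ as in Lemma~\ref{lem:net}. Since $\nu^\lambda$ is $\lambda^{-1}$-Lipschitz, $|\cA(v_A-v_{A'})|_n\le kK\gamma/\lambda$. The maximising property of $v_{A'}$ then gives $F(v_{A'})\ge F(v_A)-\rho kK\gamma/\lambda$.

Put $y:=|\cA(v_{A'}-u)|_n$. By Lemma~\ref{lem:holder}, replacing $u$ with $v_{A'}$ lowers the objective in \eqref{eq:bellman} by at most
\[
w_j\Big(\lambda\log K+\frac{2\rho kK\gamma}\lambda-\rho y\Big)+C_L\sqrt y\ \le\ \lambda\log K+\frac{2\rho kK\gamma}\lambda+\frac{C_L^2L^2}{4\rho}.
\]
Choose $\lambda$, then $\rho$, then $\gamma$, so that the right side is at most $\sigma$. Restricting \eqref{eq:bellman} to the rules $v_A$ with $A\in\cL$ then loses at most $\sigma$, at every such state.

\emph{Step 2: sampling.} Define estimates $\hat U_j$ recursively from the restricted equation, with $\hat U_{L+1}=0$. For each $A\in\cL$, replace $\cU_j$ by the average of $W$ independent estimates $\hat U_{j+1}$ at independently drawn next states. Let $e_j$ be the supremum of $\|\hat U_j-U_j\|_{L^2}$ over states with $Q\succeq c_LI$.

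By Lemma~\ref{lem:holder} and $\Tr\Sigma\le1$, the value $U_{j+1}$ at the next state has standard deviation at most $C$. Each estimated objective therefore has bias at most $e_{j+1}$ and standard deviation at most $(C+e_{j+1})/\sqrt W$. The largest error over $A\in\cL$ has $L^2$ norm at most
\[
e'_j:=e_{j+1}+(C+e_{j+1})\sqrt{|\cL|/W},
\]
and $e_j\le e'_j+\sigma$. Taking $W$ to be a large constant times $|\cL|$ gives $e_j,e_j'\le2L\sigma$. Hence the price with the best estimate falls short of the supremum in \eqref{eq:bellman} by at most $5L\sigma$ in expectation. The recursion visits $O((|\cL|W)^L)=e^{O(1+\kappa)}$ states, each at polynomial cost.

\emph{Step 3: the real bandit.} Given the contexts and actions of a batch, the real posterior moves as in the definition of $\cU_j$, with $B$ equal to the realised precision $\hat B$. If the batch uses the rule $v$, then \eqref{eq:doob} gives
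\[
\E|\hat B-N\cJ(v)|_n^{1/2}\le C(\ell/T)^{1/4}.
\]
In the first batch, $\hat B$ is independent of $\theta$. By Lemma~\ref{lem:freedman}, with probability at least $1-L^{-3}$ it satisfies $\hat B\succeq N\bar J/(2K)\succeq c_Ln\Sigma$. On that event, all later precisions are at least $c_LI$.

Proposition~\ref{prop:store} gives $V\le\cU_1(m,d^{-1},N\cJ(u^\circ))+O(K/L)$. Telescope \eqref{eq:bellman} along the real run, and use Lemma~\ref{lem:holder} at each transition. The algorithm loses at most
\[
O(K/L)+5L^2\sigma+CLC_L(\ell/T)^{1/4}.
\]
This is below $\eps$ when $L$, and then $T/(\ell\log(2p))$, are large enough.
\end{proof}

\subsection{Analysis of the deterministic control problem}

Now assume (H.\ref{H3}) as well, so that $I\preceq d\preceq(1+\Gamma)I$. Constants may depend on $K,k,\Gamma,\lambda$, and $o(1)$ refers to the limit in Theorem~\ref{thm:offline}.

Every $D_t$ satisfies $\Tr(d-D_t)\le\|d\|^2\sum_s\Tr J_{A_s}\le Cn$. It therefore lies in the set
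\[
\mathcal D:=\{D:\ 0\preceq D\preceq d,\ |d-D|_n\le C\}.
\]
The first lemma is the cancellation of \cite[Lemma A.4]{CT}, averaged over the posterior mean.

\begin{Lemma}\label{lem:ito}
Let $\chi\in C^2(\R^K)$ have bounded first and second derivatives. The derivative of $D\mapsto\E_D\chi(f)$ is
\[
-\tfrac12X\,\E_D\Big[\sum_{i,j}\partial_{ij}\chi(f)\,\nabla f_i\nabla f_j^\top\Big]X^\top .
\]
Consequently $\sS$, $\nabla_b\sS$ and $\sH$ are $C$-Lipschitz functions of $X^\top DX$, and $|\cR(D,u)-\cR(D',u)|\le C|D-D'|_n$.
\end{Lemma}

Under an adaptive policy, $M_t$ need not be Gaussian. The next lemma shows that its projections are nevertheless Gaussian on average over contexts.

\begin{Lemma}\label{lem:gauss}
Fix $\rho>0$, and let $\psi(\xi,a,W,z)$ be $C$-Lipschitz in $(a,W,z)$. Put $W_t:=X^\top D_tX$. Uniformly over such $\psi$, policies and $t$,
\[
\E\sup_{|A|_n\le\rho}\Big|\int\Big(\psi(\xi,\cA^*A,W_t,X^\top M_t)-\E_{D_t}\psi(\xi,\cA^*A,W_t,Z)\Big)\dmu\Big|=o(1).
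\]
\end{Lemma}

\begin{proof}
We express the integral as a posterior expectation, and then use concentration under the prior. Subtracting a function of $(\xi,a,W)$, we may assume that $\psi$ vanishes at $z=X^\top m$.

Fix $\eps>0$. Choose a real even Schwartz function $\phi$ on $\R^k$ with $\int\phi=1$, $\int|z||\phi|\le\eps$ and compactly supported Fourier transform. For $0\preceq W\preceq I_k$, define $\phi_W$ by $\hat\phi_W(\omega)=\hat\phi(\omega)e^{\omega^\top W\omega/2}$. Then
\[
\phi_W*N(0,W)=\phi,\qquad\int\phi_W=1,\qquad\int(1+|z|)|\phi_W|\le C_\eps,\qquad\int|z||\phi_W-\phi_{W'}|\le C_\eps|W-W'| .
\]
For $|A|_n\le\rho$ and $D\in\mathcal D$, put $W=X^\top DX$ and define, with convolution in the last variable,
\[
\Theta_{A,D}(\theta):=\int\big(\psi(\xi,\cA^*A,W,\cdot)*\phi_W\big)(X^\top\theta)\dmu .
\]
Let $\bar\Theta_{A,D}$ be its prior mean. Since $\Sigma\preceq I/n$, the function $\Theta_{A,D}$ is $C_\eps n^{-1/2}$-Lipschitz. Moreover,
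\[
\sup_\theta|\Theta_{A,D}-\Theta_{A',D'}|\le C_\eps\big(\|X^\top(A-A')X\|_{L^2}+\|X^\top(D-D')X\|_{L^2}\big).
\]
By Lemma~\ref{lem:net}, the family has a uniform $C_\eps\gamma$-net of size $e^{C(\rho,\gamma)\kappa}$, which we may take inside the family. Gaussian concentration and the maximal inequality for sub-Gaussian variables give
\begin{equation}\label{eq:prior}
\E\sup_{A,D}|\Theta_{A,D}(\theta)-\bar\Theta_{A,D}|\le C_\eps\gamma+C(\eps,\rho,\gamma)\sqrt{(1+\kappa)/n}.
\end{equation}

Now take $D=D_t$. Under the posterior, $X^\top\theta\sim N(X^\top M_t,W_t)$. Under the prior, $X^\top\theta$ has the law of $Z+W_t^{1/2}G$. So the posterior mean of $\Theta_{A,D_t}-\bar\Theta_{A,D_t}$ is exactly the integral in the statement, with $\psi*\phi$ in place of $\psi$.

We have $|\psi*\phi-\psi|\le C\eps$. By the tower property, the expectation in the statement is at most $C\eps$ plus the right side of \eqref{eq:prior}. Take the limit, then let $\gamma\to0$, and then $\eps\to0$.
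\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
\emph{Step 1: existence.} For $u\in\Delta^K$ we have $|\sH(\xi,D,u)|\le\E\max_i|r_i(\xi,\theta)|+\lambda\log K$, where the expectation is over $\theta$. In particular $|\cR|\le C$. The rules form a weakly compact subset of $L^2$, on which each $\bar D_t$ is weakly continuous. The function $\cR$ is Lipschitz in $D$, and is concave and upper semicontinuous in $u$. So the objective in \eqref{eq:fluid} is weakly upper semicontinuous, and it has a maximiser $(u_t)$.

\emph{Step 2: the price.} We prove \eqref{eq:price} by backward induction. Assume that $u_s=\nabla_b\sS(\xi,\bar D_{s-1},b_s)$ for all $s>t$. Then $u_s(\xi)$ is interior to $\Delta^K$. Modulo constant vectors, the function minimised in the definition of $\sH(\xi,D,u_s)$ is strictly convex, and is coercive uniformly in $D$. At $D=\bar D_{s-1}$ its minimiser is $b_s$. The envelope theorem, Lemma~\ref{lem:ito} and dominated convergence give
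\[
\partial_D\cR(\bar D_{s-1},u_s)=-H_s .
\]
Replace $u_t$ by $u_t+\eps(v-u_t)$, where $v$ is any rule. This leaves $\bar D_{t-1}$ unchanged. For $s>t$, the derivative of $\bar D_{s-1}$ at $\eps=0$ is $-\bar D_{s-1}\cJ(v-u_t)\bar D_{s-1}$. Optimality and the concavity of $\cR$ in $u$ give
\[
\cR(\bar D_{t-1},v)-\cR(\bar D_{t-1},u_t)+\ip{\Lambda_t}{\cJ(v-u_t)}\le0 .
\]
So $u_t(\xi)$ maximises $\sH(\xi,\bar D_{t-1},\cdot)+\ip{b_t}\cdot$ almost everywhere. By convex duality, $u_t=\nabla_b\sS(\xi,\bar D_{t-1},b_t)$, which completes the induction.

Note also that $0\preceq H_s\preceq CI/n$. Hence $0\preceq\Lambda_t\preceq CI/h$ and $0\le b_{t,i}\le C$.

\emph{Step 3: no policy beats $\bar V^\lambda$.} Fix a policy and $\rho>0$. Let $f^t$ be the posterior mean reward before round $t$, and put $F_t:=\int(\ip{\pi_t}{f^t}+\lambda\cH(\pi_t))\dmu$. By Lemma~\ref{lem:gauss}, there are $\zeta_t\ge0$ with $\E\zeta_t=o(1)$ such that, for all $|A|_n\le\rho$,
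\[
F_t+\ip A{\cA\pi_t}_n\le\int S^\lambda(f^t+\cA^*A)\dmu\le\zeta_t+\int\sS(\xi,D_{t-1},\cA^*A)\dmu .
\]
Choose $A$ by Lemma~\ref{lem:match}, with $\Psi=\sS(\cdot,D_{t-1},\cdot)$ and $u=\pi_t$. The resulting rule $v_t$ satisfies
\begin{equation}\label{eq:upper}
F_t\le\zeta_t+\cR(D_{t-1},v_t)-\rho\,|\cA(v_t-\pi_t)|_n .
\end{equation}
In particular, $|\cA(v_t-\pi_t)|_n\le(\zeta_t+C+|F_t|)/\rho$.

For each outcome, $(v_t)$ is admissible in \eqref{eq:fluid}. Its covariance path $\bar D^v$ satisfies
\[
\max_t|D_t-\bar D^v_t|_n\le C\max_t|\Delta_t|_n+\frac C{\rho T}\sum_t(\zeta_t+C+|F_t|)=:\zeta .
\]
By \eqref{eq:upper} and Lemma~\ref{lem:ito}, we have the pathwise inequality
\[
\frac1T\sum_t\beta^{t-1}F_t\le\bar V^\lambda+\frac1T\sum_t\zeta_t+C\zeta .
\]
Since $\E|F_t|\le C$, \eqref{eq:doob} gives $\E\zeta\le C/\rho+o(1)$. As $\rho$ is arbitrary, $V^\lambda\le\bar V^\lambda+o(1)$.

\emph{Step 4: the ARC policy attains $\bar V^\lambda$.} Now let $\pi_t=\nu^\lambda(f^t+b_t)$, and put $\tilde u_t:=\nabla_b\sS(\xi,D_{t-1},b_t)$. By \eqref{eq:facts}, the matrix $B:=\cA(\pi_t-\tilde u_t)$ has $\|B\|\le1$ and $|B|_n\le2$. Thus $\cA^*B$ takes values in $[-1,1]^K$, and
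\[
|B|_n^2=\int\ip{\cA^*B}{\pi_t-\tilde u_t}\dmu .
\]
Apply Lemma~\ref{lem:gauss} to $\psi=\ip a{\nu^\lambda(f+b_t)}$, with $a$ clipped to $[-1,1]^K$. It gives $\E|B|_n=o(1)$. Lemmas~\ref{lem:net} and \ref{lem:ito} give $|\cA(\tilde u_t-u_t)|_n\le C|D_{t-1}-\bar D_{t-1}|_n$. With \eqref{eq:doob}, we obtain
\[
\E|D_t-\bar D_t|_n\le o(1)+\frac CT\sum_{s<t}\E|D_s-\bar D_s|_n .
\]
By Gronwall's inequality, $\max_t\E|D_t-\bar D_t|_n=o(1)$.

Finally, $F_t=\int\big(S^\lambda(f^t+b_t)-\ip{\nu^\lambda(f^t+b_t)}{b_t}\big)\dmu$, and $b_t$ is bounded. By Lemmas~\ref{lem:gauss} and \ref{lem:ito}, up to $o(1)$ in $L^1$ this equals
\[
\int\big(\sS(\xi,\bar D_{t-1},b_t)-\ip{u_t}{b_t}\big)\dmu=\cR(\bar D_{t-1},u_t).
\]
Hence $V^{\lambda,\varphi}=\bar V^\lambda+o(1)$. The remaining claims follow from Step 3 and $0\le\cH\le\log K$.
\end{proof}

\subsection{Necessity of feedback}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
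Take the prior $N(0,I)$ and a small $\gamma\in(0,1]$. The context is $\xi=(x,y_1,y_2)$, where $y_1,y_2$ are independent of each other and of $x$, and uniform on $[-1,1]$. The arms are pairs $(a,b)\in\{0,1\}^2$, with
\[
2r_{(a,b)}=a\sin(x^\top\theta)+(1-a)y_1-\gamma by_2,\qquad P_{(a,b)}=(1+\gamma b)p/T .
\]
Thus $a$ is a bet, and $b$ buys extra precision at a random cost. The assumptions hold with $h=2p/T$.

Let $q_t(\xi)$ be the probability of buying at round $t$. The index \eqref{eq:arc} is a sum of a function of $a$ and a function of $b$, and the latter does not involve the posterior. So deterministic prices make $q_t$ deterministic. Below we work with $2r$, and $o(1)$ refers to $T/(p\log(2p))\to\infty$.

\emph{The value of a purchase.} Put $w=x^\top D_{t-1}x$. The posterior mean of $\sin(x^\top\theta)$ is $f=e^{-w/2}\sin(x^\top M_{t-1})$. Averaged over $y_1$, the best bet earns $(1+f)^2/4$. We have $\E f=0$, and the posterior mean of $\cos(2x^\top\theta)$ is $e^{-2w}\cos(2x^\top M_{t-1})$. Therefore
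\begin{equation}\label{eq:bet}
\tfrac14\E(1+f)^2=\tfrac14+\tfrac18\E\big[e^{-w}-e^w\cos(2x^\top\theta)\big].
\end{equation}
Put $\omega_t:=(1+(t-1)/T)^{-1}$. By \eqref{eq:doob}, uniformly over policies and in $L^1$,
\[
w=\omega_t-\frac{\gamma\omega_t^2}T\sum_{s<t}p\int q_s(\xi')\ip x{x'}^2\dmu(\xi')+O(\gamma^2)+o(1).
\]
Substitute this into \eqref{eq:bet}, and use $p\,\E_x\ip x{x'}^2=1$. With the best bets, the value for $\beta=1$ is
\begin{equation}\label{eq:first}
V_0+\frac\gamma T\sum_s\E\int q_s(\xi')\big(\Pi_s(x',\theta)-y_2'\big)\dmu(\xi')+O(\gamma^2)+o(1).
\end{equation}
Here $V_0$ does not depend on the policy, and
\[
\Pi_s=\alpha^-_s+\alpha^+_s\psi,\qquad\alpha_s^\pm=\frac1{8T}\sum_{t>s}\omega_t^2e^{\pm\omega_t},\qquad\psi(x',\theta)=p\,\E_x\big[\ip x{x'}^2\cos(2x^\top\theta)\big].
\]
In particular $|\Pi_s|\le1$ and $\alpha_s^+\ge(T-s)/(32T)$. If $q_s$ is deterministic, the $s$-th summand in \eqref{eq:first} is at most $\frac14\int(1+\E\Pi_s)^2\dmu$. Equality holds when the agent buys exactly if $y_2'<\E\Pi_s$.

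\emph{The gain from feedback.} Use that deterministic rule for the first half of the horizon. By Lemma~\ref{lem:freedman}, the data then have precision at least $I/3$ with probability $1-o(1)$. On this event, which is independent of $\theta$, Lemma~\ref{lem:split} extracts a signal of precision $I/3$. Given this signal alone, $\theta\sim N(M,3I/4)$, where $M\sim N(0,I/4)$.

In the second half, buy if $y_2'<\E[\Pi_s\mid M]$. This raises the $s$-th summand by
\[
\tfrac14(\alpha_s^+)^2\int\Var\big(\E[\psi\mid M]\big)\dmu-o(1).
\]
Now $\E[\cos(2x^\top\theta)\mid M]=e^{-3/2}\cos(2x^\top M)$, and
\[
\operatorname{Cov}\big(\cos(2x^\top M),\cos(2\tilde x^\top M)\big)=e^{-1}\big(\cosh\ip x{\tilde x}-1\big)\ge\ip x{\tilde x}^2/(2e).
\]
Let $\mathcal K$ be the positive semidefinite integral operator with kernel $p\ip x{x'}^2$. Then $\Tr\mathcal K=p$ and $\Tr\mathcal K^2\ge\delta p$. By the Cauchy--Schwarz inequality,
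\[
\int\Var\big(\E[\psi\mid M]\big)\dmu\ge\frac{\Tr\mathcal K^3}{2e^4p}\ge\frac{(\Tr\mathcal K^2)^2}{2e^4p\Tr\mathcal K}\ge\frac{\delta^2}{2e^4}.
\]
Feedback therefore gains at least $c\gamma\delta^2-C\gamma^2-o(1)$, with absolute constants $c,C>0$. Take $\gamma$ to be a small multiple of $\delta^2$.
\end{proof}

\subsection{The computational lower bound}\label{sec:hard}

We use randomised Gap-ETH \cite{Din,MR} in its bounded-occurrence form, which follows by the linear-size reduction of \cite{PY}. It asserts that there are $\eps_0,c_0,B>0$ with the following property. Consider formulae on $N$ variables, with three distinct variables per clause, in which every variable occurs between $1$ and $B$ times. No randomised algorithm running in time $O(2^{c_0N})$ distinguishes the satisfiable formulae from those in which every assignment violates a fraction $\eps_0$ of the clauses. In this subsection $N$ denotes the number of variables.

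\begin{proof}[Proof of Theorem~\ref{thm:complexity}(ii)]
\emph{The instance.} Give each of the $2N$ literals a block of $q$ coordinates. Take the prior $N(0,I)$, and put $n=4Nq$, $T=n^2$ and $\beta=1$. Let $x$ be uniform on $\{\pm q^{-1/2}\}^q$. The constant $q$ and a threshold $a>0$ are chosen below. There are two equally likely kinds of context.
\begin{itemize}
\item \emph{Learning.} Choose a variable uniformly, with literals $j$ and $\bar j$. Set $X=2^{-1/2}(e_j\otimes x,\ e_{\bar j}\otimes x)$ and $P_i=he_ie_i^\top$. Both rewards are zero.
\item \emph{Testing.} Choose a clause uniformly, and then one of its seven satisfying assignments, viewed as a triple $\mathcal T$ of literals. Set $X=(3^{-1/2}\sum_{j\in\mathcal T}e_j\otimes x,\ 0)$ and $P_i=0$. The rewards are $g_1(z)=(z_1-a)/(1+a)$ and $g_2=0$.
\end{itemize}
We have $\bar J=hI/n$ and $I/n\preceq\Sigma\preceq CI/n$. So (H.\ref{H1})--(H.\ref{H3}) hold with $\ell=n$ and with $\Gamma$ depending only on $B$.

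Two contexts share a variable with probability $O(1/N)$, and $\E\ip x{x'}^4\le3/q^2$. Lemma~\ref{lem:kappa} gives $\kappa\le CN$, and hence $(1+\kappa)/n\le C/q$. Put $\Psi(v):=\E(\sqrt vG-a)_+/(1+a)$. Apply Theorem~\ref{thm:offline} with $\lambda$ small and then $q$ large. Up to an arbitrarily small error, uniformly over formulae,
\begin{equation}\label{eq:gadget}
V\approx\sup_{(u_t)}\frac1{2T}\sum_t\E_{\mathcal T,x}\,\Psi\Big(\frac13\sum_{j\in\mathcal T}x^\top B_j(I+B_j)^{-1}x\Big).
\end{equation}
Here $B_j\succeq0$ is the information about block $j$ before round $t$ in \eqref{eq:fluid}. It satisfies $B_j+B_{\bar j}=yI$, where $y=(t-1)/T$.

\emph{The gap.} Let $I_a:=\int_0^1\Psi(y/(1+y))\,\mathrm dy$. If the formula is satisfiable, always observe the true literal. One triple in seven is then wholly true, so \eqref{eq:gadget} is at least $I_a/14$, up to a negligible error.

Suppose instead that every assignment violates a fraction $\eps_0$ of the clauses. Fix $t$ and put $y_j=\Tr B_j/q$. The $j$-th quadratic form in \eqref{eq:gadget} has variance at most $2/q$ and, by concavity, mean at most $y_j/(1+y_j)$. For each variable, declare true the literal with the larger $y_j$, breaking ties arbitrarily. A false literal has $y_j\le1/2$.

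The argument of $\Psi$ therefore has mean at most $y/(1+y)$ for a wholly true triple. For any other triple its mean is at most $(\frac12+\frac12+\frac13)/3=\frac49$. Since $\Psi$ is increasing and $\frac12$-H\"older, \eqref{eq:gadget} is at most
\[
(1-\eps_0)I_a/14+\tfrac12\Psi(4/9)+O(q^{-1/4}).
\]
Now $I_a\ge\Psi(9/19)/10$ and $9/19>4/9$. So $\Psi(4/9)/I_a\to0$ as $a\to\infty$. Fix $a$ with $\Psi(4/9)\le\eps_0I_a/14$, and then fix $q$ large. The values $V$ in the two cases are then separated by a positive constant, which we call $3\eps$.

The instance has size polynomial in $N$. The return of any policy has second moment at most one, so a constant number of simulated runs estimates its value to within $\eps/2$ with probability $2/3$. An $\eps$-optimal policy running in time $e^{c\kappa}\operatorname{poly}(p,s,T)$ would thus distinguish the two cases in time $e^{cCN}\operatorname{poly}(N)$. For small $c$, this contradicts Gap-ETH.
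\end{proof}

\appendix
\section{Proofs of relevant results}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $B^+$ be the pseudo-inverse. Since $cc^\top\preceq B$, we have $BB^+c=c$ and $c^\top B^+c\preceq I$. Put
\[
Y=c^\top B^+y+(I-c^\top B^+c)^{1/2}G .
\]
Given $\theta$, the pair $(y,Y)$ is Gaussian, with $\E Y=c^\top\theta$, $\Var Y=I$ and $\operatorname{Cov}(y,Y)=c$. Hence $y-cY$ is uncorrelated with $Y$, and has mean $(B-cc^\top)\theta$ and covariance $B-cc^\top$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freedman}]
We use the matrix Freedman inequality \cite[Theorem 1.2]{Tro}. Let a symmetric $p\times p$ martingale start at zero, with increments of norm at most $b$ and predictable quadratic variation of norm at most $v$. Then its largest eigenvalue ever reaches $a$ with probability at most $p\exp\big(-a^2/(2v+2ab/3)\big)$.

Conjugate by $\bar J^{-1/2}$. Then $0\preceq J_i\preceq\ell I$ and $\cJ(u)\preceq I$, so we may take $b=\ell$ and $v=\ell t_1$. Apply the inequality with both signs.
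\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
By \eqref{eq:facts}, $\E|X^\top AX|^2\le\E|AX|^2\le|A|^2/n$. So the map $\mathcal Q:A\mapsto X^\top AX$ has norm at most one.

We have $\mathcal Q^*\mathcal QA=n\E[XX^\top AXX^\top]$, which is the restriction of $n\E[XX^\top\otimes XX^\top]$ to symmetric matrices. Taking Hilbert--Schmidt norms, the singular values $\sigma_j$ of $\mathcal Q$ satisfy
\[
\sum_j\sigma_j^4\le n^2\E\ip{XX^\top}{X'X'^\top}^2=\kappa .
\]
The number $q$ of singular values above $\gamma/(2\rho)$ is therefore at most $(2\rho/\gamma)^4\kappa$. If $q=0$, take $\cL=\{0\}$.

Otherwise, project $A$ onto the span of the corresponding singular vectors, and round its coordinates towards zero to multiples of $\gamma/(2\sqrt q)$. Each operation moves $\mathcal QA$ by at most $\gamma/2$ and keeps $A$ in the ball. Let $\cL$ be the set of grid points in the ball. Their cells are disjoint and lie in a ball of radius $\rho+\gamma$. Comparing volumes gives $|\cL|\le(C(1+\rho/\gamma))^q$. The points can be listed one coordinate at a time.
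\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Minimise $\int\Psi(\xi,\cA^*A)\dmu-\ip A{\cA u}_n$ over the ball $|A|_n\le\rho$. The gradient at a minimiser $A$ is $\cA(v-u)$. By the first-order condition, $A$ also minimises $\ip\cdot{\cA(v-u)}_n$ over the ball.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
Let $A,A'\succeq0$, and let $e$ be a unit eigenvector of $A^{1/2}-A'^{1/2}$ with eigenvalue $t$. Then
\[
|e^\top(A-A')e|=|t|\,e^\top(A^{1/2}+A'^{1/2})e\ge t^2 .
\]
Summing squares over an eigenbasis gives the standard inequality $|(A^{1/2}-A'^{1/2})^2|\le|A-A'|$. Since $|\Sigma|\le n^{-1/2}$ by \eqref{eq:facts},
\begin{equation}\label{eq:couple}
\E\big|\Sigma^{1/2}(A^{1/2}-A'^{1/2})G\big|^2\le|A-A'|_n .
\end{equation}
We also have
\[
|R(u,\theta)-R(u,\theta')|\le\Gamma|\Sigma^{1/2}(\theta-\theta')|,\qquad|Q^{-1}-Q'^{-1}|_n\le c_L^{-2}|Q-Q'|_n\quad\text{for }Q,Q'\succeq c_LI .
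\]

We prove the first claim by backward induction, using the same rule and the same $G$ at both states. The immediate rewards are compared by \eqref{eq:couple} with $A=Q^{-1}$ and $A'=Q'^{-1}$. The next precisions still differ by $Q-Q'$. The covariances of the next means differ by at most $2c_L^{-2}|Q-Q'|_n$, so \eqref{eq:couple} compares the continuation values. The bounds do not depend on the rule, and so pass to the supremum.

For the second claim, the covariances of the next means differ by $(Q+B)^{-1}-(Q+B')^{-1}$. Apply \eqref{eq:couple} and the first claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ito}]
For a $C^2$ function with bounded second derivatives, the derivative of its Gaussian expectation with respect to the covariance is half its expected Hessian. Hence $\partial_Wf_i=\frac12\nabla^2f_i$. The covariance of $Z$ is $X^\top dX-W$, so the total derivative in $W$ is
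\[
\tfrac12\E_D\sum_i\partial_i\chi(f)\nabla^2f_i-\tfrac12\E_D\nabla^2(\chi\circ f)=-\tfrac12\E_D\sum_{i,j}\partial_{ij}\chi(f)\nabla f_i\nabla f_j^\top .
\]
Apply this to $S^\lambda(\cdot+b)$ and $\nu_i^\lambda(\cdot+b)$. The resulting Lipschitz bounds are uniform in $b$, so they pass to $\sH$. The bound for $\cR$ then follows from Lemma~\ref{lem:net}.
\end{proof}

\begin{Lemma}\label{lem:kappa}
Under (H.\ref{H2}), we have $\kappa\le\min(n,p)$ and $\kappa\le n^2\E|X^\top dX'|^4$, and \eqref{eq:L4} holds.
\end{Lemma}

\begin{proof}
In the coordinates of \eqref{eq:facts}, $\kappa\le n^2\E|X^\top X'|^2=n^2\Tr\Sigma^2\le\min(n,p)$.

Next, regard $\mathcal M=\E[XX^\top\otimes XX^\top]$ as a vector in $(\R^p)^{\otimes4}$. Then $\E|X^\top AX'|^4=\ip{\mathcal M}{A^{\otimes4}\mathcal M}$, which is increasing in $A\succeq0$. The second bound follows from $(d^{-1}+n\Sigma)^{-1}\preceq d$.

Finally, the hypothesis of \eqref{eq:L4} and Minkowski's inequality give $\E|X^\top Y|^4\le B(\Tr Y^\top\Sigma Y)^2$ for every fixed matrix $Y$. Applying this twice,
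\[
\E|X^\top X'|^4\le B\,\E|X'^\top\Sigma^{1/2}|^4\le B^2(\Tr\Sigma^2)^2\le B^2/n^2 .\qedhere
\]
\end{proof}

\end{document}
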